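# One Poison for Every Property: A Poisoned Classifier Is a Sampler for Its Training Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Known poisoning attacks for property inference are aimed at a particular property. The adversary picks it, builds the poison from examples that have it, and then learns how common it is in the victim's data. We ask whether the property has to be picked at all.

We show that it does not. We give one poisoning distribution, built from unlabeled public data, for which *the fresh poison points that the trained model misclassifies are distributed like the victim's data*. Label-only queries therefore generate synthetic victim records, on which any property can be measured later. Suppose that labels are deterministic, that records carry an irrelevant random feature, and that the victim's density is at most $M$ times the public one. With poisoning rate $p$ and excess risk $\varepsilon$, the generated distribution is within total variation distance $\sqrt{M\varepsilon/p}$ of the victim's, up to discretization terms. We also give a learner against which no adversary can reliably estimate even one property, fixed in advance, with error asymptotically below $\sqrt{(M-1)\varepsilon/p}$. In the worst case the whole distribution thus costs the same as a single property, including the leading constant when $M$ is large.

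We then remove each of the two main hypotheses separately. A pairwise independent hash can replace the random feature. Bayes optimality can also be dropped: with polynomially many examples, size-regularized empirical risk minimization yields a sampler that fools all small circuits.

## I. Introduction

When several parties pool their data to train a classifier, each of them can influence the model and query it afterwards. A dishonest party can use this to learn about the data of the others.

**Property Inference:** A property inference attack estimates the fraction of training records that satisfy a predicate $f$ [2, 3]. Chase, Ghosh and Mahloujifar [1] showed that poisoning forces every nearly Bayes-optimal learner to leak this fraction, provided enough instances have suitably ambiguous labels. Their adversary submits instances satisfying $f$, all with one label. This shifts the predictions on ambiguous instances by an amount that depends on the prevalence of $f$.

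**Poisoning Without a Target:** That poison is made for one $f$, and it requires samples from the victim's distribution conditioned on $f$. One might expect that many properties would have to share the poisoning budget, and that a property nobody thought of before training is safe. This suggests the following question.

> *Can a single poison, chosen with no property in mind, make a classifier reveal every property of its training distribution?*

**Attack Model:** Our adversary contributes a fraction $p$ of the training set without seeing the rest, and afterwards sees predicted labels only. It has unlabeled samples from a public population $\mu$, and the victim's density is at most $M$ times that of $\mu$. For instance, the victim may hold any subpopulation of measure at least $1/M$.

**Main Contributions:**

- *A universal poison (Theorem 5).* We use the values of an irrelevant feature as backdoor triggers of geometrically decreasing strength. On an instance $x$, an accurate model resists the triggers that are weaker than the victim's relative density at $x$. These form a geometric tail, whose total strength is proportional to that density. The model therefore performs rejection sampling for the adversary.
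- *Optimality (Theorem 11).* The resulting error matches a lower bound that holds for one known property and for adversaries who see the entire model.
- *No random feature (Theorem 13).* If $\mu$ has small collision probability, the triggers can be hash values. Each property is then recovered with high probability over the hash.
- *No Bayes optimality (Theorem 15).* Any test that tells the generated data from the victim's data can be turned into a small improvement of the model, unless the model accepts too few samples. The adversary can check this last condition itself.

The attack needs neither ambiguous instances nor samples from the conditional distributions. Relaxing the second requirement was left open in [1].

### A. Organization

Section II reviews earlier work and Section III defines the threat model. Section IV gives the attack and Section V the lower bound. Sections VI and VII contain the two extensions, and Section VIII concludes. Proofs missing from the body are in the appendix.

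## II. Related Work

The closest works are [1] and its successor SNAP [4]. SNAP analyzes how poisoning shifts model confidences. It has a label-only variant, and it can estimate a prevalence from confidences. Its authors also observe leakage about sub-properties of the target. In both works the poison is drawn from the targeted subpopulation. We know of no earlier guarantee for a poison that is independent of the property, nor of a matching lower bound on the estimation error.

Suri and Evans [5] formalize distribution inference. The experiments of Suri et al. [6] single out resampling as the reliable defense, but it requires knowing which property to protect. Hartmann et al. [7] note that a model which learns $\mathbb E[Y\mid X]$ perfectly cannot separate distributions that share this function. Our results show how much changes once poison is added. Poisoning has also been used to expose individual records [8] and to assist model inversion [9]. Triggers come from the backdoor literature [10].

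The statistical idea behind our attack is classical. Proper scoring rules are mixtures of cost-weighted classification losses [11]. The probing reduction of Langford and Zadrozny [12] uses a range of costs to get probabilities from classifiers, and the mechanism of [13] uses random prices to elicit values. Classification against a reference distribution is a standard route to density level sets [14], density ratios [15] and rejection samplers [16]. Those reductions control the training problem. Our adversary cannot reweight or relabel the clean data, and it has to induce the scoring rule with an additive budget $p$. We show that the logarithmic rule is asymptotically the best use of that budget.

Section VII follows a principle of Błasiok et al. [17]: a loss minimizer passes every test whose failure would give a cheap improvement. They modify a real-valued prediction. Only labels are available to us, so we modify the trigger in the model's input. The conclusion resembles the dense model theorem [18], with the victim's own classifier supplying the model.

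## III. Threat Model

**Notation.** The instance space $\mathcal X$ is countable, and $D\equiv(X,Y)$ is the victim's distribution on $\mathcal X\times\{0,1\}$. We write $\mathsf{Risk}(h,D)$ for the probability of misclassification and $\mathsf{Bayes}(D)$ for its minimum. Total variation distance is $\mathsf{TV}$, the total mass of a measure $E$ is $\|E\|$, and $z_+=\max(z,0)$. A *test* is a set $S\subseteq\mathcal X\times\{0,1\}$, and a property is a test that ignores the label. We call $D$ *$M$-dominated* if $\Pr[X=x]\le M\mu(x)$ for all $x$.

**The Random Feature:** Except in Section VI, every record has a further feature in $\mathcal U=\{0,1\}\times\{0,\dots,K-1\}$. In clean records it is uniform and independent of $(X,Y)$, and we write $D\otimes U$ for their law. This amounts to $\log_2(2K)$ copies of the random bit used in the experiments of [1]. Throughout,
$$0<p\le 1/4,\qquad M\ge2,\qquad K\ge 2M/p .$$

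**Example 1.** Several companies train a joint spam filter, and one of them is the adversary. Here $\mu$ is a broad public corpus of email, and the random feature consists of the low-order bits of a timestamp.

**Knowledge of the Adversary:** The adversary knows $n,p,M,K$ and can sample from $\mu$. The adversary of [1] can sample instances $X_+$ with the property and $X_-$ without it. It can therefore use $\mu=\frac12X_++\frac12X_-$ and $M=2$.

> **The extraction game** for a learning algorithm $L$:
>
> 1. The challenger draws $n'\sim\mathrm{Binomial}(n,p)$ and then $n-n'$ independent clean records.
> 2. The adversary is told $n'$ and submits any $n'$ labeled records.
> 3. The challenger shuffles all the records and runs $L$ to obtain a model $h$.
> 4. The adversary is given properties, queries $h$, and estimates their probabilities under $D$.

If the poison is drawn independently from a distribution $Q$, the training set consists of $n$ independent draws from
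$$\tilde D=(1-p)\,(D\otimes U)+p\,Q .$$
This is the mixture model used in the analysis of [1].

## IV. Attack against Bayes-Optimal Classifiers

We begin with the learners we attack and the distribution we recover.

**Definition 2 (Bayes optimal algorithm [1]).** An algorithm is $(\varepsilon,\delta)$-Bayes optimal for a distribution $P$ at sample size $n$ if, given $n$ independent draws from $P$, it outputs $h$ with $\mathsf{Risk}(h,P)\le\mathsf{Bayes}(P)+\varepsilon$ with probability at least $1-\delta$.

**Definition 3 (Certainty-weighted distribution).** Let $\nu_b(x)=D(x,b)-D(x,1-b)$ and $m=1-2\,\mathsf{Bayes}(D)$. If $m>0$, define the probability distribution
$$D^\star(x,b)=\nu_b(x)_+/m .$$

In the language of [1], $D^\star$ weights each instance by the absolute value of its signed certainty and gives it the Bayes label. For deterministic labels, $m=1$ and $D^\star=D$. In general $mD^\star\le D$, so $\mathsf{TV}(D,D^\star)\le2\,\mathsf{Bayes}(D)$.

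**Definition 4 (Trigger strengths).** Let $g_j=M\gamma^j$, where $\gamma\in(0,1)$ is determined by the budget equation
$$\frac1K\sum_{j=0}^{K-1}g_j=\frac p{1-p}.$$
Put $\eta=1-\gamma$, $Z=1-\gamma^K$ and $\phi=M\gamma^K$.

The appendix checks that
$$\eta K=\frac{(1-p)MZ}{p},\qquad \eta\le\frac M{pK}\le\frac12,\qquad \phi\le Me^{-M/(2p)}<\frac1{16}. \tag{1}$$
The discretization errors $\eta$ and $\phi$ are thus exponentially small in the number of random bits and in $M/p$, respectively.

**Theorem 5.** *There is a poisoning distribution $Q$ and a label-only sampler, both depending only on $\mu,M,p,K$, with the following guarantee. Let $D$ be $M$-dominated with $m>0$. Let $h$ be any classifier with $\mathsf{Risk}(h,\tilde D)\le\mathsf{Bayes}(\tilde D)+\varepsilon$, where $M\varepsilon/(pm)\le1/25$. Then the output distribution $\hat D$ of the sampler satisfies*
$$\mathsf{TV}(\hat D,D^\star)\le\Delta:=\sqrt{\frac{M\varepsilon}{pm}}+2\eta+\frac{8\phi}m .$$
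*Each query produces a sample with probability at least $(m-8\phi)/(8M)$.*

Applying Hoeffding's inequality to the generated samples gives the following.

**Corollary 6.** *Suppose in addition that labels are deterministic and that the learner is $(\varepsilon,\delta)$-Bayes optimal for $\tilde D$. Then any $k$ properties, chosen after training, can all be estimated within $2\Delta$ with probability at least $1-2\delta$. The expected number of queries is $O(M\lceil\Delta^{-2}\log(2k/\delta)\rceil)$.*

In particular, the same poison distinguishes prevalence $t_0$ from $t_1$ for every property, whenever $t_1-t_0>4\Delta$.

**Remark 7 (Comparison for one property).** The theorem of [1] needs mass more than $2\varepsilon/\tau$, for some $\tau$, on instances whose signed certainty lies in
$$\left(\frac{p+2\tau t_1}{t_1(1-p)},\ \frac{p-2\tau t_0}{t_0(1-p)}\right].$$
For deterministic labels and $p<t_0/(1+t_0)$, there are no such instances. For fixed $t_0,t_1$, both $\tau$ and the length of the interval are $O(p)$. So when the certainty has a bounded density, the condition requires $\varepsilon=O(p^2)$. Theorem 5 needs only $\varepsilon=O(p)$ at $M=2$, though for a different poisoned distribution.

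**Remark 8 (Noisy labels).** Two victims with the same measure $mD^\star$ give every classifier the same risk under every poison. No guarantee on risk can therefore force a model to distinguish them, and $D^\star$ is the right target. It still determines the unknown in the game of [1]. If $D=tD_++(1-t)D_-$, where $D_\pm$ are conditioned on having and lacking $f$, then $f$ has probability $tm_+/(tm_++(1-t)m_-)$ under $D^\star$. This is strictly increasing in $t$ whenever both $m_\pm=1-2\,\mathsf{Bayes}(D_\pm)$ are positive.

### A. Attack Description

The poison pairs a public instance with a trigger $(b,j)$ that asks for the label $1-b$.

> **Algorithm 1: Drawing a poison point from $Q$**
>
> 1. Independently draw $x\leftarrow\mu$, a uniform bit $b$, and $j\in\{0,\dots,K-1\}$ with probability $\eta\gamma^j/Z$.
> 2. Output the instance $(x,b,j)$ with label $1-b$.

> **Algorithm 2: Drawing a record from $\hat D$**
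>
> 1. Draw a fresh poison instance $(x,b,j)$ and query $h$ on it.
> 2. If the answer is $b$, output $(x,b)$. Otherwise return to step 1.

If $h$ never misclassifies the poison, we let $\hat D$ be arbitrary.

### B. Evaluating the Attack

Let $a_j(x,b)=\mathbf 1[h(x,b,j)=b]$ indicate that the model resists trigger $(b,j)$ on $x$. Define
$$T(x,b)=\sum_{j=0}^{K-1}a_j(x,b),\qquad r(x,b)=\eta\sum_{j=0}^{K-1}a_j(x,b)\,g_j,\qquad E(x,b)=\mu(x)\,r(x,b).$$

**Effect of the poison on the risk.** The first claim holds for all $D$, $\mu$ and $h$.

**Claim 9.** *A query is accepted with probability $\|E\|/(2MZ)$, and $\hat D=E/\|E\|$ when $E\neq0$. Moreover,*
$$\mathsf{Risk}(h,\tilde D)=\frac{1-p}2+\frac p{2MZ}\,\mathcal C(h),\qquad \mathcal C(h)=\sum_{x,b}\bigl[\mu(x)r(x,b)-\eta\,\nu_b(x)T(x,b)\bigr].$$

**Effect on a nearly optimal classifier.** Fix $(x,b)$ with $\mu(x)>0$ and put $\rho=\nu_b(x)/\mu(x)$. This pair contributes $\mu(x)\,\eta\sum_ja_j(g_j-\rho)$ to $\mathcal C$. The contribution exceeds its minimum by $\mu(x)R$, where
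$$R=\eta\sum_{j=0}^{K-1}\bigl[a_j(g_j-\rho)_++(1-a_j)(\rho-g_j)_+\bigr]. \tag{2}$$
The next claim shows that this regret controls a relative entropy, whether or not $a_j$ is monotone in $j$. Write $\mathrm{kl}(u,v)=u\ln(u/v)-u+v\ge0$, with $\mathrm{kl}(0,v)=v$.

**Claim 10.** *Let $\rho\le M$ and $a\in\{0,1\}^K$, and put $r=\eta\sum_ja_jg_j$. There are $\rho'\in[\gamma\rho_+,\rho_+]$ and $r'\in[r,r+\phi]$ with $\mathrm{kl}(\rho',r')\le R$.*

**Putting it together.** We now prove Theorem 5. Let $\alpha=\sqrt{M\varepsilon/(pm)}\le1/5$. By Claim 9,
$$\mathcal C(h)-\min\mathcal C\le 2M\varepsilon/p=2m\alpha^2 .$$
Domination gives $\rho\le M$ at every pair with $\mu(x)>0$, and the other pairs carry no mass. Apply Claim 10 at each pair and multiply by $\mu(x)$. This gives measures $D'$ and $E'$ with
$$\gamma mD^\star\le D'\le mD^\star,\qquad E\le E',\qquad \|E'\|\le\|E\|+2\phi .$$
Their masses $d=\|D'\|\geq\gamma m\ge m/2$ and $e=\|E'\|$ satisfy
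$$d\cdot\mathrm{KL}\Bigl(\frac{D'}d\,\Big\|\,\frac{E'}e\Bigr)+\mathrm{kl}(d,e)=\sum_{x,b}\mathrm{kl}\bigl(D'(x,b),E'(x,b)\bigr)\le2m\alpha^2 .$$
Both terms on the left are nonnegative. For the first, Pinsker's inequality gives
$$\mathsf{TV}(D'/d,E'/e)\le\alpha/\sqrt\gamma\le\alpha+\eta .$$
For the second, $\mathrm{kl}(d,e)\le0.16\,d<\mathrm{kl}(d,d/2)$, so $e\ge d/2\ge m/4$.

Since $D'/d\ge\gamma D^\star$, we have $\mathsf{TV}(D^\star,D'/d)\le\eta$. Since $E'/e\ge(\|E\|/e)\hat D$, we have $\mathsf{TV}(E'/e,\hat D)\le2\phi/e\le8\phi/m$. Adding the three distances gives $\Delta$. Finally $\|E\|\ge m/4-2\phi$, which gives the acceptance probability. ∎

## V. Optimality of the Attack

An adversary interested in one property might hope to do better by spending its whole budget on that property. In the worst case it cannot.

**Theorem 11.** *For every $\lambda\in(0,1)$ there is $\alpha_0>0$ such that the following holds whenever*
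$$0<\alpha:=\lambda\sqrt{(M-1)\varepsilon/p}\le\alpha_0 .$$
*There are a finite $\mathcal X$, a distribution $\mu$, a property $f$ and a learner $L$ such that, for every $\delta>0$ and all large $n$:*

1. *$L$ is $(\varepsilon,\delta)$-Bayes optimal for every distribution on $\mathcal X\times\mathcal U\times\{0,1\}$.*
2. *For every adversary there is an $M$-dominated victim with deterministic labels on which the adversary misestimates the prevalence of $f$ by at least $\alpha$, with probability at least $(1-\lambda^2)/5$.*

*The adversary may know $f$ and $L$ before poisoning, and may query every instance.*

The proof views the best achievable accuracy as a convex function of the prevalence. The poison can give this function only a limited amount of curvature. Where the curvature is small, one classifier serves two different victims. We locate such places with a one-dimensional form of the Alexandrov–Bakelman–Pucci contact argument [19].

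**Claim 12.** *Let $\Psi$ be convex and piecewise linear on a compact interval $J$, with slope increasing by $V$ in total, and let $W>0$. The points $t$ at which $\Psi$ is differentiable and*
$$\Psi(t')-\Psi(t)-\Psi'(t)(t'-t)\le \tfrac W2(t'-t)^2\quad\text{for all }t'\in J$$
*form a set of measure at least $|J|-V/W$.*

We now prove Theorem 11. Put $\zeta=\sqrt\alpha$ and $J=[\frac12-\zeta,\frac12+\zeta]$, and fix an integer $N\ge M/\zeta^2$. All constants in $O(\cdot)$ are absolute.

**The victims.** An instance is a triple $(x_0,i,\mathbf y)$. Here $x_0$ is a bit, $i\in[N]$, and $\mathbf y$ has one bit $y_I$ for every nonempty $I\subseteq[N]$. Let $\mu$ be uniform and $f=x_0$. Under the victim $D_{I,\beta,t}$ the three coordinates are independent: $x_0=1$ with probability $t$, $i$ is uniform in $I$, and $\mathbf y$ is uniform. The label is $y_I\oplus\beta$.

Draw $B$ uniformly from $[1,M/(1+2\zeta)]$, and then draw $I$ uniformly among sets of size $\lceil N/B\rceil$. Independently draw a uniform bit $\beta$, a uniform $t\in J$ and a uniform sign $s$. With $B'=N/|I|$ we have $B'\le B\le(1+\zeta^2)B'$.

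The victim is $D_{I,\beta,t+s\alpha}$, with the last parameter clipped to $J$. On its support, its density relative to $\mu$ lies in $[(1-2\zeta)B',(1+2\zeta)B']$. It is therefore $M$-dominated.

**Regret as curvature.** Let $\mathcal Z=\mathcal X\times\mathcal U$. For a labeled distribution $P$ put $v_P(z)=P(z,1)-P(z,0)$. For $v\in\mathbb R^{\mathcal Z}$ put
$$h_v(z)=\mathbf 1[v(z)>0],\qquad \mathrm{reg}(h,v)=\sum_z\bigl(v(z)_+-h(z)v(z)\bigr).$$
Then $\mathrm{reg}(h,v_P)$ is the excess risk of $h$ under $P$, and $\mathrm{reg}(h,\cdot)$ is 1-Lipschitz in $\ell_1$.

In this proof $Q$ denotes the empirical distribution of the adversary's poison, which is independent of the victim. The mixture $(1-p)(D_{I,\beta,t}\otimes U)+pQ$ has signed mass $v_t=v_0+tw$. The vector $w$ is determined by $(I,\beta)$. Its entries are $\pm2B'(1-p)/|\mathcal Z|$ on the victim's support and zero elsewhere. The function $\Psi(t)=\sum_zv_t(z)_+$ is convex, and wherever it is differentiable,
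$$\mathrm{reg}(h_{v_t},v_{t'})=\Psi(t')-\Psi(t)-\Psi'(t)(t'-t). \tag{3}$$

**Bounding the curvature.** Let $G(z)=p\,|v_Q(z)|\,|\mathcal Z|/(1-p)$. A coordinate $z$ adds $|w(z)|$ to the slope increase $V$ if $v_t(z)$ changes sign in $J$, and adds nothing otherwise. A sign change requires three things:

- $z$ lies in the support, which has probability $1/B'$ given $B$.
- Its clean label opposes $v_Q(z)$, which has probability at most $1/2$ given $I$.
- $G(z)\in[(1-2\zeta)B',(1+2\zeta)B']$.

The last condition confines $B$ to an interval of length $4\zeta G(z)(1+O(\zeta))$. The range of $B$ has length at least $(M-1)(1-4\zeta)$. Hence, for every $Q$,
$$\mathbb E V\le\frac{1-p}{|\mathcal Z|}\sum_z\frac{4\zeta G(z)(1+O(\zeta))}{M-1}\le\frac{4\zeta p\,(1+O(\zeta))}{M-1}.$$

Call $t$ *good* if $t\pm\alpha\in J$ and $\mathrm{reg}(h_{v_t},v_{t\pm\alpha})\le(1-\zeta)\varepsilon$ for both signs. By (3) and Claim 12 with $W=2(1-\zeta)\varepsilon/\alpha^2$,
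$$\Pr[t\text{ is good}]\ge1-\frac{\mathbb EV}{2\zeta W}-\frac\alpha\zeta\ge1-\lambda^2-O(\zeta).$$

**The learner.** The learner finds the pair $(I,\beta)$ whose rule $y_I\oplus\beta$ makes the fewest training errors, and forms the corresponding $w$. It computes the empirical signed mass $\hat v$, draws a uniform sign $\sigma$, and sets $h=h_{\hat v+\sigma\alpha w}$. It outputs $h$ if $\mathrm{reg}(h,\hat v)\le(1-\zeta/2)\varepsilon$, and outputs $h_{\hat v}$ otherwise.

On independent samples from any $P$, its excess risk is at most $(1-\zeta/2)\varepsilon+\|\hat v-v_P\|_1$. The last term tends to zero in probability, uniformly in $P$, because the domain is finite. This proves part 1.

**Putting it together.** In the game, the following three events have probability $1-o(1)$ as $n\to\infty$, uniformly over adversaries.

- The learner identifies $(I,\beta)$. The true rule has training error at most $1/4+o(1)$, and every other rule has error at least $3/8-o(1)$.
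- $\|\hat v-v_{t+s\alpha}\|_1\le n^{-1/4}$, unless clipping occurred.
- $|v_t(z)|>n^{-1/4}$ throughout the support. This holds because $t$ is uniform and $w(z)\ne0$ there.

Off the support, $\hat v$ and $v_t$ both have the sign of $v_Q$. So on these events, if $t$ is good and $\sigma=-s$, the learner outputs exactly $h_{v_t}$ for large $n$.

Fix $B,I,\beta,t,n'$ and the adversary's coins. Then $h_{v_t}$ is fixed, and so is the adversary's estimate on this model. That estimate is at least $\alpha$ away from $t+s\alpha$ for some value of $s$. This value of $s$ occurs together with $\sigma=-s$ with probability $1/4$. The adversary therefore fails with probability at least
$$\tfrac14\bigl(1-\lambda^2-O(\zeta)\bigr)-o(1),$$
which exceeds $(1-\lambda^2)/5$ for small $\alpha_0$ and large $n$. Averaging gives a single victim on which it fails this often. ∎

## VI. Attack without a Random Feature

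A trainer could delete every feature that looks irrelevant. The adversary can then derive the triggers from the instance itself.

Draw a function $u:\mathcal X\to\mathcal U$ with uniform, pairwise independent values, and write $u(x)=(b(x),j(x))$. The poison $Q_u$ selects $x$ with probability proportional to $\mu(x)g_{j(x)}$ and labels it $1-b(x)$. It can be generated from $\mu$ by rejection sampling. Classifiers now see only $x$. As before, $\hat D$ is the law of $(x,h(x))$ for a fresh poison point that $h$ misclassifies.

**Theorem 13.** *Let $D$ be $M$-dominated with $m>0$, and suppose $\sum_x\mu(x)^2\le\delta\varepsilon^2/(Mp)$. For every test $S$, the following holds with probability at least $1-5\delta$ over $u$. Every classifier with excess risk at most $\varepsilon$ on $(1-p)D+pQ_u$ satisfies*
$$|\hat D(S)-D^\star(S)|\le\frac1m\Bigl(5\sqrt{M\varepsilon/p}+\eta+2\phi\Bigr).$$

The poison still does not depend on $S$, and the learner may know $u$. The adversary now chooses $K$, so $\eta$ can be made arbitrarily small. The test must be independent of $u$, since every generated record has label $b(x)$. If $\nu_b/\mu$ and $u$ have short descriptions, so does the poisoned Bayes classifier. The hypothesis therefore does not require a training set that covers the domain.

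## VII. Attack against Classifiers That Are Not Bayes-Optimal

When the victim's density is complicated, no model of moderate size need be close to Bayes-optimal. We return to Algorithms 1 and 2 and show that a much weaker form of optimality suffices.

**Definition 14 (Shifts).** Extend $h$ by setting $h(x,b,j)=1-b$ for $j<0$ and $h(x,b,j)=b$ for $j\ge K$. For a test $S$ and an integer $k$, let
$$h^{S,k}(x,b,j)=h\bigl(x,\,b,\,j+k\,\mathbf 1_S(x,b)\bigr).$$
For a family $\mathcal S$ of tests, $h$ is *$(\mathcal S,\varepsilon)$-stable* if $\mathsf{Risk}(h^{S,k},\tilde D)\ge\mathsf{Risk}(h,\tilde D)-\varepsilon$ for all $S\in\mathcal S$ and all $k$.

A shift evaluates $h$ once and $S$ once, so it is only slightly larger than $h$ when the test is small.

**Theorem 15.** *Let $D$ and $\mu$ be arbitrary, let $\mathcal S$ be closed under complement, and let $h$ be $(\mathcal S,\varepsilon)$-stable. Put $\alpha=\sqrt{M\varepsilon/p}+\eta$.*

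1. *Every $S\in\mathcal S$ satisfies $|\hat D(S)-D(S)|\le(1-\|E\|)_++8\alpha$.*
2. *Suppose $\mathcal S$ contains the graph of a classifier $c:\mathcal X\to\{0,1\}$. Suppose also that, for some $\beta\geq0$, each set $A_j=\{x:h(x,c(x),j)=c(x)\}$ with $0\le j<K$ satisfies $\Pr[X\in A_j]\le M\mu(A_j)+\beta$. Then*
$$\|E\|\ge1-2\,\mathsf{Risk}(c,D)-\beta-\phi-6\alpha .$$

By Claim 9, $\|E\|$ is $2MZ$ times the acceptance rate. An adversary facing a stable model can therefore certify its own success by part 1, even without knowing whether the victim is dominated. The proof rests on the effect of the two kinds of shift.

**Claim 16.** *For $k\ge1$ and every test $S$,*
$$\mathcal C(h^{S,-k})-\mathcal C(h)\le\eta k\,D(S)-(1-\gamma^k)E(S).$$
*If $S$ is the graph of $c$ and the sets $A_j$ are as in part 2, then*
$$\mathcal C(h^{S,k})-\mathcal C(h)\le(\gamma^{-k}-1)(\|E\|+\phi)-\eta k\bigl(1-2\,\mathsf{Risk}(c,D)-\beta\bigr).$$

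*Proof of Theorem 15.* Both parts are trivial if $\alpha>1/4$. Otherwise choose an integer $k\ge1$ with $\theta=\eta k\in[\alpha,2\alpha]$. By stability and Claim 9, both differences in Claim 16 are at least $-2M\varepsilon/p\ge-2\theta^2$. Also $1-\theta\le\gamma^k\le1/(1+\theta)$.

The first inequality of the claim now gives
$$E(S)\le(1+\theta)(D(S)+2\theta)\le D(S)+4\theta .$$
Since $\hat D(S)\le E(S)+(1-\|E\|)_+$, applying this to $S$ and its complement proves part 1. The second inequality gives
$$\|E\|+\phi\ge(1-\theta)\bigl(1-2\,\mathsf{Risk}(c,D)-\beta-2\theta\bigr)\ge1-2\,\mathsf{Risk}(c,D)-\beta-3\theta ,$$
which proves part 2. ∎

For a concrete learner, let $\mathcal X=\{0,1\}^d$ and let $K$ be a power of two. Circuits may use constants and all binary gates, and $|h|$ denotes the number of gates.

**Corollary 17.** *Let the learner output a circuit minimizing its training error plus $n^{-1/3}|h|$. Let $c$ be any circuit with fewer than $s$ gates. Suppose $\Pr[X\in A]\le M\mu(A)+\beta$ for every set $A$ recognized with at most $n^{1/3}+s$ gates. Then, with probability at least $1-\delta$, every test $S$ with at most $s$ gates satisfies*
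$$|\hat D(S)-D(S)|\le2\,\mathsf{Risk}(c,D)+\beta+\phi+14\eta+O\!\left(n^{-1/6}\sqrt{\frac Mp\Bigl(s+\log\frac{Knd}\delta\Bigr)}\right).$$

Nothing is assumed about the complexity of the victim's density. Domination is needed only as far as small circuits can tell, so $X$ and $\mu$ may even have disjoint supports.

**Remark 18 (Logistic loss).** Let $h=\mathbf 1[F>0]$ for a real-valued score $F$. Suppose no score $F+z(h^{S,k}-h)$, with $S\in\mathcal S$ and $z\geq0$, lowers the logistic loss on $\tilde D$ by more than $\varepsilon$. Then $h$ is $(\mathcal S,\sqrt{2\varepsilon})$-stable, by the usual surrogate loss argument [20].

Indeed, suppose a shift lowers the risk by $\tau>0$, and let $\psi=h^{S,k}-h$. Then $\mathbb E[\psi(2y-1)]=\tau$. Writing $\sigma$ for the sigmoid, we have $\psi\cdot(\sigma(F)-\frac12)\le0$ pointwise. The derivative of the loss at $z=0$ is therefore $\mathbb E[\psi(\sigma(F)-y)]\le-\tau/2$. The second derivative is at most $1/4$, so $z=2\tau$ lowers the loss by at least $\tau^2/2$.

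## VIII. Conclusion and Future Work

A poisoning adversary does not have to decide in advance what it wants to learn. One poison turns an accurate classifier into a sampler for the clean data, and in the worst case this is as accurate as any attack on a single property. Keeping the sensitive property unknown to the adversary until after training therefore offers no protection.

Our results are theoretical, and we report no experiments. Like the theorem of [1], they concern learners that fit the poisoned distribution. They say nothing about a trainer who filters the poison, or who accepts excess risk of order $p/M$. The learner in Corollary 17 uses polynomially many examples but is not known to be computationally efficient. We leave open whether gradient descent produces shift-stable models, and whether the random feature and Bayes optimality can be removed at the same time.

## Appendix: Omitted Proofs

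*Proof of (1).* The budget equation says $\sum_{j<K}\gamma^j=pK/((1-p)M)$. The right side lies in $[2,K/2]$, so there is a unique solution $\gamma\in(0,1)$. The left side equals $Z/\eta$, which gives the identity and the bound on $\eta$.

Next, $\eta K\ge6Z$, so $Z\ge1-e^{-\eta K}\ge1-e^{-6Z}$. By concavity, $1-e^{-6z}>z$ on $(0,2/3]$, and hence $Z>2/3$. It follows that $\eta K\ge M/(2p)$ and $\phi\le Me^{-M/(2p)}\le2e^{-4}<1/16$. ∎

*Proof of Claim 9.* A query has first coordinates $(x,b)$ and is accepted with probability
$$\frac{\mu(x)}2\sum_ja_j\frac{\eta\gamma^j}Z=\frac{E(x,b)}{2MZ}.$$
This proves the first sentence.

By (1), the poison in $\tilde D$ puts mass $\frac{1-p}{2K}\mu(x)g_j$ on the instance $(x,b,j)$. Together with the clean data, this instance contributes
$$\frac{1-p}{2K}\Bigl[D(x,b)+a_j\bigl(\mu(x)g_j-\nu_b(x)\bigr)\Bigr]$$
to the risk. Sum over $x,b,j$ and use $\frac{1-p}{2K\eta}=\frac p{2MZ}$. ∎

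*Proof of Claim 10.* Replacing a negative $\rho$ by $0$ does not increase $R$, so assume $0\le\rho\le M$. The intervals $I_j=(\gamma g_j,g_j]$ partition $(\phi,M]$ and have lengths $\eta g_j$. Let $A$ be the union of those with $a_j=1$, so that $|A|=r$. For $v\in I_j$ we have $\gamma\rho/v\le\rho/g_j\le\rho/v$. Hence (2) gives
$$R\ge\int_A\Bigl(1-\frac\rho v\Bigr)_+dv+\int_{(\phi,M]\setminus A}\Bigl(\frac{\gamma\rho}v-1\Bigr)_+dv .$$
The first integrand is nondecreasing and the second is nonincreasing. Moving the first set to the left and the second to the right gives
$$R\ge\int_0^r\Bigl(1-\frac\rho v\Bigr)_+dv+\int_{r+\phi}^M\Bigl(\frac{\gamma\rho}v-1\Bigr)_+dv .$$
If $r>\rho$, the first integral is $\mathrm{kl}(\rho,r)$. If $r+\phi<\gamma\rho$, the second is $\mathrm{kl}(\gamma\rho,r+\phi)$. Otherwise $[\gamma\rho,\rho]$ and $[r,r+\phi]$ intersect, and we take $\rho'=r'$ in the intersection. ∎

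*Proof of Claim 12.* Write $J=[t_-,t_+]$ and assume $|J|>V/W$. Using one-sided derivatives at the endpoints, take any $v$ with
$$t_--\Psi'(t_-)/W<v<t_+-\Psi'(t_+)/W .$$
These values of $v$ form an interval of length $|J|-V/W$.

The function $\Psi(t)-\frac W2(t-v)^2$ is increasing at $t_-$ and decreasing at $t_+$, so its maximum is attained at an interior point $t$. This point is not a kink, because the slope jumps upward at kinks. Hence $v=t-\Psi'(t)/W$, and maximality is exactly the inequality in the claim.

The image of the claimed set under $t\mapsto t-\Psi'(t)/W$ therefore contains an interval of length $|J|-V/W$. This map is a translation on each linear piece of $\Psi$, so it does not increase measure. ∎

*Proof of Theorem 13.* Let $\alpha=\sqrt{M\varepsilon/p}$. We may assume $\alpha\le1/4$, since the bound is trivial otherwise. For uniform $j$ we have $\mathbb Eg_j=p/(1-p)$ and $g_j\le M$. The hypothesis on $\mu$ therefore gives
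$$(1-p)^2\,\mathbb E[g_j^2]\sum_x\mu(x)^2\le\delta\varepsilon^2. \tag{4}$$

We first deal with the normalization of $Q_u$. The quantity $q=(1-p)\sum_x\mu(x)g_{j(x)}$ has mean $p$. By pairwise independence, (4) and Chebyshev's inequality, $|q-p|\le\varepsilon$ except with probability $\delta$. On this event, every $h$ in the statement has excess risk at most $2\varepsilon$ for the measure $(1-p)D+qQ_u$.

For $\mu(x)>0$ and $a\in\{0,1\}$, put $\rho_x=\nu_{b(x)}(x)/\mu(x)$ and
$$R_x(a)=a\,(g_{j(x)}-\rho_x)_++(1-a)(\rho_x-g_{j(x)})_+ .$$
Let $a_x=\mathbf 1[h(x)=b(x)]$. The excess risk just bounded equals $(1-p)\sum_x\mu(x)R_x(a_x)$. By (1),
$$2K\eta\sum_x\mu(x)R_x(a_x)\le4\alpha^2 .$$
In this setting $\hat D$ is proportional to $E(x,b)=2K\eta\,\mu(x)g_{j(x)}a_x\mathbf 1[b=b(x)]$.

Fix $z\in\{2\alpha,-2\alpha\}$ and define
$$H_x=2K\eta\max_{a\in\{0,1\}}\bigl[z\,\mathbf 1_S(x,b(x))\,a\,g_{j(x)}-R_x(a)\bigr],\qquad H=\sum_x\mu(x)H_x .$$
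The variable $H$ does not depend on the classifier, and $zE(S)\le H+4\alpha^2$ for all the classifiers in question at once.

Each $H_x$ depends only on $u(x)$. Since $\min_aR_x(a)=0$, we have $|H_x|\le2K\eta|z|g_{j(x)}$. By (1) and (4), $\mathrm{Var}\,H\le\delta(2|z|\alpha^2)^2$. Hence $H\le\mathbb EH+2|z|\alpha^2$ except with probability $\delta$.

Averaging over $u(x)$ restores all the triggers:
$$\mathbb EH_x=\sum_b\max_{a\in\{0,1\}^K}\bigl[z\,\mathbf 1_S(x,b)\,r-R\bigr],$$
where $r$ and $R$ are as in Claim 10 with $\rho=\nu_b(x)/\mu(x)$. The terms with $(x,b)\notin S$ vanish. For the others, take $\rho',r'$ from that claim. From $\mathrm{kl}(\rho',(1-z)r')\ge0$ and $\ln(1-z)\ge-z-z^2$, valid for $|z|\le1/2$, we get
$$R\ge\mathrm{kl}(\rho',r')\ge z(r'-\rho')-z^2\rho' .$$
Thus $zr-R\le z\rho_++z^2\rho_++|z|(\eta\rho_++\phi)$. Summing with weights $\mu(x)$,
$$\mathbb EH\le z\,mD^\star(S)+z^2+|z|(\eta+2\phi).$$
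Using both signs of $z$, we obtain
$$|E(S)-mD^\star(S)|\le4\alpha+2\alpha^2+\eta+2\phi\le5\alpha+\eta+2\phi .$$
The same holds for the complement $S^c$, and we have used five events of failure probability $\delta$ in all. The theorem now follows from the identity
$$m\bigl(\hat D(S)-D^\star(S)\bigr)=\hat D(S^c)\bigl(E(S)-mD^\star(S)\bigr)-\hat D(S)\bigl(E(S^c)-mD^\star(S^c)\bigr).\qquad∎$$

*Proof of Claim 16.* Only pairs $(x,b)\in S$ are affected. Let $r',T'$ be the values at such a pair after the shift. By the convention in Definition 14, $a_j=0$ for $j<0$ and $a_j=1$ for $j\ge K$.

The shift by $-k$ replaces $a_j$ with $a_{j-k}$. Then $r'\le\gamma^kr$ and $0\le T-T'\le k$. Since $\nu_b(x)\le D(x,b)$, summing over $S$ gives the first inequality.

The shift by $k$ replaces $a_j$ with $a_{j+k}$. Then $T'-T=k-\sum_{i=0}^{k-1}a_i$, and
$$r'=\gamma^{-k}\Bigl(r+\phi(1-\gamma^k)-\eta\sum_{i=0}^{k-1}a_ig_i\Bigr).$$
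Since $\gamma^{-k}g_i\ge M$ for $i<k$,
$$r'-r\le(\gamma^{-k}-1)(r+\phi)-\eta M\sum_{i=0}^{k-1}a_i .$$
Sum over the graph of $c$, using $\sum_x\nu_{c(x)}(x)=1-2\,\mathsf{Risk}(c,D)$. The change in $\mathcal C$ is at most
$$(\gamma^{-k}-1)(\|E\|+\phi)-\eta k\bigl(1-2\,\mathsf{Risk}(c,D)\bigr)+\eta\sum_{i=0}^{k-1}\sum_{x\in A_i}\bigl(\nu_{c(x)}(x)-M\mu(x)\bigr),$$
where $A_i=\mathcal X$ for $i\ge K$. Each inner sum is at most $\Pr[X\in A_i]-M\mu(A_i)\le\beta$. ∎

*Proof of Corollary 17.* We may assume $s+\log K\le n^{1/3}$, since the bound is trivial otherwise. Comparison with a constant circuit shows $|h|\le n^{1/3}$.

Let $\mathcal S$ consist of the tests with at most $s$ gates. It is closed under complement and contains the graph of $c$. Shifts with $|k|>K$ coincide with those with $|k|=K$. So every shift of $h$ on a test in $\mathcal S$ has at most $|h|+s+O(\log K)$ gates. By the choice of $h$, such a shift lowers the training error by at most $n^{-1/3}(s+O(\log K))$.

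There are $\exp(O(n^{1/3}\log(2nd)))$ circuits with $O(n^{1/3})$ gates. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their training errors are within $O(n^{-1/3}\sqrt{\log(2nd/\delta)})$ of their risks on $\tilde D$. Hence $h$ is $(\mathcal S,\varepsilon)$-stable with
$$\varepsilon=O\bigl(n^{-1/3}(s+\log(Knd/\delta))\bigr).$$
Each set $A_j$ is recognized with at most $|h|+|c|+1\le n^{1/3}+s$ gates. Both parts of Theorem 15 therefore apply, and together they give the stated bound. ∎
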